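# Marginal-free information bounds for the minimum information Markov model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum information Markov model of Sukeda and Sei specifies a time series by a dependence function and a stationary marginal distribution. We study how much the choice of marginal can increase the Fisher information about the dependence. We consider autoregressive dependence of order $d$ on $\mathbb R^p$, with symmetric parameter matrices in a positivity cone, and marginals with finite second moments. The information is defined through the divergence rate minimization problem, and it is the usual one for finitely supported and Gaussian marginals.

For every $d$, $p$ and marginal, each of an explicit family of bounded parameter sets contains a point where the information is, in all directions, at most $1+\varepsilon$ times its Gaussian limit. The constant $1$ is optimal. For finitely supported marginals, this gives the asymptotic minimax lower bound $dp(p+1)/\{(1+\varepsilon)n\}$ for the relative squared error, even when the marginal is known.

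At a single parameter value the Gaussian limit can be exceeded. The information about the strength of dependence is at most $p/2$ for Gaussian marginals. Its supremum over all marginals is $p^2/16+O(p)$ at order one, and at least $1.02^p$ at order two for large $p$.

## 1 Introduction

A minimum information Markov model is built from two components that are chosen separately: a dependence function and a stationary marginal distribution. Sei [14] constructed it on finite state spaces, using exponential families of Markov chains [12]. Sukeda and Sei [16] developed it into a statistical model for multivariate time series, extending the model of Sei and Yano [15] for independent data. They showed that the two components are orthogonal, identified the Gaussian vector autoregressive (VAR) models as examples, and proposed estimators that do not use the marginal.

The accuracy that any estimator can reach still depends on the marginal, through the Fisher information. In [16] this information is evaluated for the Gaussian AR(1) model, and all simulations use Gaussian data. This leaves open whether another marginal could make the dependence much easier to estimate.

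In this paper, we study this question for VAR-type dependence with symmetric parameter matrices in the cone of Section 2.1, and for marginals with finite second moments. The benchmark is the limit of the Gaussian information as the variance grows. We obtain three results.

1. At any order, no marginal improves on the benchmark by a factor larger than $1+\varepsilon$ throughout a sufficiently wide parameter set. The set is explicit and does not depend on the marginal (Proposition 2).
2. At order one and at a given parameter value, the information about the strength of dependence can exceed the benchmark by the factor $p/8+O(1)$, and by no more. The average over all symmetric directions can exceed it by at most the factor $(p+3)/(p+1)$ (Proposition 3).
3. At order two, the gain at a given parameter value can be exponential in $p$ (Proposition 4).

Gaussian margins are known to be least favourable in the normal copula model [10]. In that model the margins can be changed by transforming the data, which is not the case here. Our first-order model is an entropic optimal transport problem with equal marginals. Its Fisher information is the one used to estimate affinity matrices in [5], and its behaviour under strong dependence is studied for smooth marginals in [1].

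The closest extremal result is due to Zou, Chen, Özgür and Wang [17]. They show that, for a fixed covariance, the Gaussian distribution needs the most mutual information to reach a positive semidefinite cross-covariance with a copy of itself. That result compares the optimal values of a first-order problem. The Fisher information is a second derivative of such a value, and Proposition 3 shows that the Gaussian distribution does not maximize it. We know of no earlier sharp bound on it that is uniform over marginals.

Several of our tools are classical. Lemma 1(ii) is the Fourier argument used by Banaszczyk [2] for lattices, and it is related to Gaussian domination [6]. Lemma 1(iii) uses Laguerre polynomials in the manner of linear programming bounds [4]. The conditionally independent copy in Appendix C is familiar from lossy compression [3]. Both of our examples use random coding.

Section 2 defines the information and states the bounds and examples. Section 3 draws the consequences for estimation, and Section 4 lists open questions. The longer proofs are in the Appendix.

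### 1.1 Preliminaries and notation

We write $A\succeq B$ or $A\succ B$ when $A-B$ is positive semidefinite or positive definite. The symbols $I$ and $O$ denote the identity and zero matrices. For symmetric $A$, let $\|x\|_A^2=x^\top Ax$, even if $A$ is indefinite. The Frobenius norm is $\|\cdot\|_F$, and mutual information is $\mathrm{MI}$. For a function on the circle,
$$\langle u\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}u(\omega)\,d\omega .$$
We put $s=p/2$, and $a_\pm=\max(\pm a,0)$. A *marginal* is a probability distribution on $\mathbb R^p$ with finite second moments.

## 2 Fisher information of the minimum information Markov model

Let $\Theta=(\Theta_1,\dots,\Theta_d)$ be a tuple of symmetric $p\times p$ matrices. The model with VAR($d$) dependence and marginal $r$ is the kernel
$$
w_\Theta(x_d\mid x_{0:d-1})=\exp\Big(\sum_{k=1}^d x_d^\top\Theta_kx_{d-k}+\kappa(x_{1:d})-\kappa(x_{0:d-1})-\delta(x_d)\Big),\tag{1}
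$$
where $\kappa$ and $\delta$ are chosen so that the stationary marginal is $r$. It exists and is unique for finitely supported $r$ [14, Theorem 2], and for Gaussian $r$ [16]. To cover all marginals at once, we work with the associated minimization problem.

**Definition 1.** For a marginal $r$, let
$$
F_r(\Theta)=\inf\Big\{\frac12\sum_{k=1}^d\mathbb E\|X_d-X_{d-k}\|_{\Theta_k}^2+\mathrm{MI}(X_d;X_{0:d-1})\Big\},\tag{2}
$$
where the infimum is over stationary processes with marginal $r$. The *Fisher information* in a symmetric direction $\Delta=(\Delta_1,\dots,\Delta_d)$ is
$$
G_r(\Theta)[\Delta]=\limsup_{t\to0}\frac{2F_r(\Theta)-F_r(\Theta+t\Delta)-F_r(\Theta-t\Delta)}{t^2}.
$$

The function $F_r$ is finite, concave and Lipschitz, because the second moments are fixed.

Suppose that $r$ is finitely supported or Gaussian. Then the objective in (2) is, up to a term depending only on $\Theta$ and $r$, the divergence rate from the conditional law of $X_d$ given $X_{0:d-1}$ to $w_\Theta$. Hence $w_\Theta$ is optimal, and $\int\delta\,dr+F_r$ is affine in $\Theta$. In these cases $F_r$ is smooth and
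$$G_r=-\nabla^2F_r=\nabla^2\!\int\delta\,dr,$$
which is the Fisher information per observation given in [16, Section 2.1.2].

The direction $\Delta=\Theta$ has a simple meaning. The number $G_r(\Theta)[\Theta]$ is the information about $\beta$ in the model $\beta\Theta$ at $\beta=1$. We call it the information about the *strength of dependence*.

### 2.1 Gaussian autoregressive models

Define the matrix trigonometric polynomial and the open convex cone
$$
P_\Theta(\omega)=\sum_{k=1}^d\frac{1-\cos k\omega}{1-\cos\omega}\,\Theta_k,\qquad
\mathcal C=\{\Theta: P_\Theta(\omega)\succ O\text{ for all }\omega\}.
$$
The cone contains every $\Theta$ with $\Theta_1\succ O$ and $\Theta_2,\dots,\Theta_d\succeq O$. For $d\ge2$ it also contains tuples with indefinite members. For $\Theta\in\mathcal C$, put
$$
F_\infty(\Theta)=\tfrac12\langle\log\det P_\Theta\rangle,\qquad
G_\infty(\Theta)[\Delta]=\tfrac12\big\langle\|P_\Theta^{-1/2}P_\Delta P_\Theta^{-1/2}\|_F^2\big\rangle .
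$$
Then $G_\infty=-\nabla^2F_\infty$ and $G_\infty(\Theta)[\Theta]=p/2$. The form $G_\infty$ is the Whittle information of the Gaussian process whose increments have spectral density $P_\Theta^{-1}/2\pi$.

**Definition 2.** For $\theta>0$ and $0<\varepsilon\le1$, the *window* at scale $\theta$ is
$$
\mathcal U(\theta,\varepsilon)=\big\{\Theta\in\mathcal C:\ \langle\mathrm{Tr}\,P_\Theta\rangle<3p\theta,\ \ \langle\log\det(P_\Theta/\theta)\rangle>-3p/\varepsilon\big\}.
$$

A window is a bounded open convex set containing $(\theta I,O,\dots,O)$.

**Proposition 1.** Let $\Theta\in\mathcal C$. For every nondegenerate Gaussian marginal, $G_r(\Theta)[\Theta]\le p/2$. For $r=\mathcal N(0,\tau^2I)$ and $\tau\to\infty$,
$$G_r(\Theta)[\Delta]\to G_\infty(\Theta)[\Delta]\quad\text{for every symmetric }\Delta.$$
Moreover, $G_r(\Theta)[\Theta]\to p/2$ uniformly on each window.

*Proof.* See Appendix A. ∎

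**Example 1 (AR(1) model).** For $p=d=1$ and $r=\mathcal N(0,\tau^2)$, the information computed in [16] is
$$
g_\theta=\frac{2\tau^4}{\sqrt{1+4\theta^2\tau^4}\,\big(1+\sqrt{1+4\theta^2\tau^4}\big)}.
$$
Thus $\theta^2g_\theta$ increases to $1/2$ as $\tau\to\infty$.

### 2.2 A bound for every order and every marginal

Our main result says that no marginal is uniformly more informative than the Gaussian limit.

**Proposition 2.** Let $d,p\ge1$, $\theta>0$ and $0<\varepsilon\le1$. For every marginal $r$, there is $\Theta^\circ\in\mathcal U(\theta,\varepsilon)$ such that
$$
G_r(\Theta^\circ)[\Delta]\le(1+\varepsilon)\,G_\infty(\Theta^\circ)[\Delta]\qquad\text{for all symmetric }\Delta .
$$
For every $d,p,\theta,\varepsilon$, the statement becomes false if $1+\varepsilon$ in this inequality is replaced by a constant smaller than $1$.

*Proof.* The inequality is proved in Appendix C. The last sentence follows from the uniform convergence in Proposition 1, with $\Delta=\Theta^\circ$. ∎

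The scale $\theta$ is arbitrary. In particular, the bound applies even when $r$ has been designed for the window in question.

**Remark 1.** The restriction to symmetric directions is necessary. Take $d=1$, $p\ge2$, $\Theta=\theta I$ and $r=\mathcal N(0,\tau^2I)$, and let $\Delta^\top=-\Delta$. Then $X_1^\top\Delta X_0$ has conditional mean zero given either variable, so it is the score in the direction $\Delta$. Its variance is $\sigma^2\tau^2\|\Delta\|_F^2$, where the innovation variance $\sigma^2$ tends to $1/\theta$. This is unbounded in $\tau$.

### 2.3 First-order models

At order one, there are bounds that hold at every parameter value.

**Proposition 3.** Let $d=1$ and $\Theta\succ O$.

(i) The supremum over all marginals satisfies
$$
\frac{p^2}{16}+\frac p4-\frac{p}{8}\,2^{-p/2}\ \le\ \sup_rG_r(\Theta)[\Theta]\ \le\ \frac{p^2}{16}+\frac{3p}4+\frac14 .
$$
The lower bound already holds for the supremum over finitely supported marginals. For $p=1$, the upper bound improves to $1$.

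(ii) Let $\Delta^{(1)},\dots,\Delta^{(m)}$, with $m=p(p+1)/2$, be a basis of the symmetric matrices that is orthonormal for $\mathrm{Tr}(\Theta^{-1}\Delta\Theta^{-1}\Delta')$. For every marginal,
$$
\sum_{j=1}^mG_r(\Theta)[\Delta^{(j)}]\le\frac{p(p+3)}4 .
$$
The same sum for $G_\infty$ equals $p(p+1)/4$.

*Proof.* See Appendix D. ∎

The lower bound in (i) is approached by marginals supported on a Poisson point cloud. With $\Theta=I$, the intensity is tuned so that, for large $p$, the chain stays where it is with probability about $1/2$. Otherwise it jumps a distance of about $\sqrt p$. A small relative change of $\Theta$ shifts the odds between these two outcomes substantially.

**Example 2 (continuation of Example 1).** The AR(1) simulations in [16] use $\theta=1$ and $\tau^2=2/3$, so that $g_\theta=1/5$. By Proposition 3, no marginal has information above $1$ at $\theta=1$. Changing the marginal can therefore reduce the efficient standard deviation by at most a factor $\sqrt5$.

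### 2.4 Second-order models

No polynomial bound of this kind holds at order two.

**Proposition 4.** Let $d=2$. For all sufficiently large $p$, there are $\theta>0$ and a uniform distribution $r$ on a subset of $\{-1,1\}^p$ such that, at $\Theta=(\theta I,\theta I)$,
$$G_r(\Theta)[\Theta]\ge1.02^{\,p}.$$

*Proof.* See Appendix E. ∎

Replacing $r$ by a dilation moves $\theta$ to any prescribed positive value. By Proposition 2, the gain cannot persist throughout a window.

## 3 Parameter estimation

In this section $r$ is finitely supported, so that (1) is a smooth family of finite Markov chains. We observe $n$ consecutive values of the stationary chain and use the relative squared error
$$
\ell_\Theta(\hat\Theta)=\big\langle\|P_\Theta^{-1/2}(P_{\hat\Theta}-P_\Theta)P_\Theta^{-1/2}\|_F^2\big\rangle
=2\,G_\infty(\Theta)[\hat\Theta-\Theta].
$$
For $d=1$, this is $\|\Theta^{-1/2}(\hat\Theta-\Theta)\Theta^{-1/2}\|_F^2$.

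**Corollary 1.** Let $r$ be finitely supported, and let $\hat\Theta_n$ be any sequence of estimators, possibly depending on $r$.

(i) For every $d$, $p$ and every window,
$$
\liminf_{n\to\infty}\ \sup_{\Theta\in\mathcal U(\theta,\varepsilon)}n\,\mathbb E_\Theta\,\ell_\Theta(\hat\Theta_n)\ \ge\ \frac{dp(p+1)}{1+\varepsilon}.
$$

(ii) For $d=1$ and every nonempty open set $\mathcal V\subset\mathcal C$,
$$
\liminf_{n\to\infty}\ \sup_{\Theta\in\mathcal V}n\,\mathbb E_\Theta\,\ell_\Theta(\hat\Theta_n)\ \ge\ \frac{p(p+1)^2}{p+3}.
$$

*Proof.* The information matrix of the sample is $nG_r(\Theta)+O(1)$, locally uniformly in $\Theta$. Apply the van Trees inequality [7] with a smooth prior supported near a point $\Theta^\circ$ of the set. Let $n\to\infty$, and then shrink the support. This gives the lower bound $2\,\mathrm{Tr}(G_\infty G_r^{-1})$ at $\Theta^\circ$, read as $+\infty$ if $G_r$ is singular.

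For (i), take $\Theta^\circ$ from Proposition 2 and note that the parameter has dimension $dp(p+1)/2$. For (ii), use Proposition 3(ii) and the inequality $\mathrm{Tr}\,G^{-1}\ge m^2/\mathrm{Tr}\,G$ for $m\times m$ positive definite matrices. ∎

By Proposition 1, the Cramér–Rao value $2\,\mathrm{Tr}(G_\infty G_r^{-1})$ of the Gaussian model tends to $dp(p+1)$ as $\tau\to\infty$. The lower bounds remain valid when $r$ is unknown or when nonsymmetric parameters are added to the model. In particular, they apply to the conditional likelihood and pseudo likelihood estimators of [16].

## 4 Concluding remarks

For symmetric autoregressive dependence in $\mathcal C$, we have determined the best gain in information that a marginal can provide uniformly over wide parameter windows: asymptotically, there is none over the Gaussian limit. At individual parameter values, the largest information about the strength of dependence is quadratic in $p$ at order one and at least exponential at order two.

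Three questions remain open. The first is the linear term in Proposition 3(i), whose coefficient we locate only between $1/4$ and $3/4$. The second is whether the supremum over marginals is finite at $(\theta I,\theta I)$ for fixed $p$. The third is how far the windows in Proposition 2 can be narrowed.

## A Proof of Proposition 1

Let $r$ have covariance $B$, and put $L_\Theta=2(1-\cos\omega)P_\Theta$. The function
$$\Lambda\mapsto\langle\log\det(\Lambda+L_\Theta)\rangle-\mathrm{Tr}(\Lambda B)$$
is strictly concave on $\Lambda\succ O$ and tends to $-\infty$ at infinity. Its inward slope at a singular $\Lambda$ is infinite, because $L_\Theta=O(\omega^2)$. It therefore has a maximizer $\Lambda\succ O$, and $f=(\Lambda+L_\Theta)^{-1}$ satisfies $\langle f\rangle=B$.

The Gaussian VAR($d$) process with spectral density $f/2\pi$ is the model (1). Evaluating (2) at this process shows that $2F_r(\Theta)$ is the above maximum plus a constant. Differentiating twice gives
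$$
G_r(\Theta)[\Delta]=\min_{C=C^\top}\tfrac12\big\langle\|f^{1/2}(L_\Delta+C)f^{1/2}\|_F^2\big\rangle.\tag{3}
$$
For $\Delta=\Theta$, the choice $C=\Lambda$ gives the value $p/2$. This proves the first claim.

Now let $B=\tau^2I$, and let $\Theta$ range over a window. Below, $c$ denotes positive constants depending only on that window. Let $\mathcal S$ be the space of functions $f^{1/2}Cf^{1/2}$ with $C$ symmetric. We claim that
$$
\sup\big\{\langle\|U\|_F\rangle:\ U\in\mathcal S,\ \langle\|U\|_F^2\rangle=1\big\}\to0\quad\text{uniformly in }\Theta.\tag{4}
$$

Since $\tau^2\,\mathrm{Tr}\,\Lambda=\langle\mathrm{Tr}(\Lambda f)\rangle\le p$, we have $f\succeq c\tau^2I$ for $|\omega|\le1/\tau$. The normalization in (4) then forces $\|C\|_F\le c\tau^{-3/2}$.

The matrix $L_\Theta$ is uniformly bounded, and $\langle\log\det L_\Theta\rangle=\langle\log\det P_\Theta\rangle$ is bounded below. Hence the set where $L_\Theta$ has an eigenvalue below $1/\tau$ has measure at most $c/\log\tau$. Outside this set, $\|U\|_F\le\tau\|C\|_F$. By the Cauchy–Schwarz inequality,
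$$\langle\|U\|_F\rangle\le c(\log\tau)^{-1/2}+c\tau^{-1/2},$$
which proves (4).

Consequently, the $L^2$ projection onto $\mathcal S$ of any uniformly bounded family of functions tends to zero. By (3), $2G_r(\Theta)[\Theta]$ is the squared distance from the constant function $I$ to $\mathcal S$. It therefore tends to $p$, uniformly on the window.

For fixed $\Theta\in\mathcal C$ and $\Delta$, the functions $f^{1/2}L_\Delta f^{1/2}$ are uniformly bounded, since $f\preceq L_\Theta^{-1}$. Also $f\to L_\Theta^{-1}$ for $\omega\ne0$. Every point of $\mathcal C$ lies in some window, so (3), (4) and dominated convergence give $G_r(\Theta)[\Delta]\to G_\infty(\Theta)[\Delta]$. ∎

## B A lemma on self-couplings

Write $\varphi(A)$ for $F_r(A)$ at order one. It is the infimum of $\frac12\mathbb E\|X-Y\|_A^2+\mathrm{MI}(X;Y)$ over all couplings of $r$ with itself.

We use the following standard result [13]. For a nonnegative cost that is integrable under the product of the marginals, the entropic transport problem has a unique minimizer. Its density with respect to that product is $\exp\{a(x)+b(y)-\text{cost}\}$, where $a$ and $b$ are integrable and unique up to opposite additive constants.

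In our case, symmetry allows us to take $a=b$. For $A\succ O$, the minimizer is thus
$$
\pi_A(dx,dy)=e^{-\|x-y\|_A^2/2}\,\nu(dx)\,\nu(dy),\qquad\nu=e^{a}r.\tag{5}
$$

**Lemma 1.** Let $A\succ O$, $(X,Y)\sim\pi_A$ and $Q=\frac12\|X-Y\|_A^2$.

(i) For symmetric $\Delta$,
$$\varphi(A+\Delta)\ge\varphi(A)-\log\mathbb E\,e^{-\|X-Y\|_\Delta^2/2}.$$

(ii) For $O\prec A'\preceq A$,
$$\mathbb E\,e^{\|X-Y\|^2_{A-A'}/2}\le\Big(\frac{\det A}{\det A'}\Big)^{1/2},\qquad
\varphi(A)\le\varphi(A')+\frac12\log\frac{\det A}{\det A'}.$$

(iii) $\mathbb EQ\le s$ and $\mathbb EQ^2\le(s+1)\,\mathbb EQ+s$.

*Proof.* (i) By (5), the objective defining $\varphi(A)$ takes the value $\varphi(A)+\mathrm{KL}(\pi\|\pi_A)$ at a coupling $\pi$. Add $\frac12\mathbb E_\pi\|X-Y\|_\Delta^2$ and apply the Gibbs variational inequality.

(ii) Let $Z(A')=\iint e^{-\|x-y\|_{A'}^2/2}\nu(dx)\nu(dy)$, so that $Z(A)=1$. If $\nu$ is finite, Fourier inversion gives
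$$
(\det A')^{1/2}Z(A')=(2\pi)^{-s}\int e^{-\xi^\top A'^{-1}\xi/2}\,|\hat\nu(\xi)|^2\,d\xi.\tag{6}
$$
The right side is nondecreasing in $A'$. For general $\nu$, restrict it to $\{a\le j\}$ and let $j\to\infty$. Monotone convergence shows that the left side is still nondecreasing in $A'$. This proves the first inequality, and the second follows from (i).

(iii) By a linear change of variables, assume $A=I$. By (ii), $Q$ has a finite exponential moment. The same truncation, followed by normalization, therefore reduces the claim to finite $\nu$.

Let $R=|\xi|^2/2$, where $\xi$ has the probability density $(2\pi)^{-s}e^{-|\xi|^2/2}|\hat\nu(\xi)|^2$. For small $|u|$, equation (6) with $A'=I/(1+u)$ reads
$$
\mathbb E\,e^{-uR}=(1+u)^{-s}\,\mathbb E\,e^{uQ/(1+u)}.
$$
The right side is the expectation of the generating function of the Laguerre polynomials. Comparing coefficients gives
$$
\begin{aligned}
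\mathbb ER&=\mathbb E[s-Q],\\
\mathbb ER^2&=\mathbb E[Q^2-2(s+1)Q+s(s+1)],\\
\mathbb ER^3&=\mathbb E[-Q^3+3(s+2)Q^2-3(s+1)(s+2)Q+s(s+1)(s+2)].
\end{aligned}
$$
The first line gives $\mathbb EQ\le s$. The three lines together give
$$
\mathbb E[Q(Q-s-2)^2]+\mathbb E[R(R-s-2)^2]=(s+2)\big\{s+(s+1)\mathbb EQ-\mathbb EQ^2\big\}.
$$
The left side is nonnegative, because $Q\ge0$ and $R\ge0$. ∎

## C Proof of Proposition 2

We compare $F_r$ with the first-order value $\varphi$. This comparison lets us touch $F_r$ from below by a multiple of $F_\infty$ plus an affine function.

**Step 1: reduction to order one.** Let $\Theta\in\mathcal C$. By matrix spectral factorization [9],
$$P_\Theta(\omega)=A(e^{i\omega})^*A(e^{i\omega}),\qquad A(z)=\sum_{j=0}^{d-1}A_jz^j,$$
where the $A_j$ are real and $\det A(z)\ne0$ for $|z|\le1$. Put $K=A_0^\top A_0$. Jensen's formula and Parseval's identity give
$$
\log\det K=2F_\infty(\Theta),\qquad K\preceq\langle P_\Theta\rangle.\tag{7}
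$$

Let $(X_t)$ be stationary with marginal $r$. Its spectral representation gives
$$
\sum_{k=1}^d\mathbb E\|X_d-X_{d-k}\|^2_{\Theta_k}
=\mathbb E\Big|\sum_{j=0}^{d-1}A_j(X_{d-j}-X_{d-j-1})\Big|^2
=\mathbb E\|X_d-W\|_K^2,
$$
where $W$ is a linear function of $X_{0:d-1}$. Let $X'$ be a conditionally independent copy of $X_d$ given $W$. Then $X'\sim r$, and
$$
\mathbb E\|X_d-X'\|_K^2\le2\,\mathbb E\|X_d-W\|_K^2,\qquad
\mathrm{MI}(X_d;X')\le\mathrm{MI}(X_d;X_{0:d-1}).
$$
It follows that $F_r(\Theta)\ge\varphi(K/2)$.

Let $\Theta^*=(\theta I,O,\dots,O)$. The first-order chain generated by $\pi_{\theta I}$ shows that $F_r(\Theta^*)\le\varphi(\theta I)$.

Let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $K/\theta$. Let $A'$ be obtained from $K/2$ by truncating its eigenvalues at $\theta$. Then $A'\preceq K/2$ and $A'\preceq\theta I$. Since $\varphi$ is nondecreasing, Lemma 1(ii) yields
$$
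F_r(\Theta)-F_r(\Theta^*)\ge\varphi(A')-\varphi(\theta I)
\ge-\frac12\sum_{i=1}^p\big\{\log2+(\log\lambda_i)_-\big\}.\tag{8}
$$

**Step 2: a sublevel set lies in the window.** Put $\alpha=1+\varepsilon$, and define on $\mathcal C$
$$
V(\Theta)=F_r(\Theta)-\alpha F_\infty(\Theta)+\frac{\alpha}{2\theta}\langle\mathrm{Tr}\,P_\Theta\rangle .
$$
Suppose that $V(\Theta)\le V(\Theta^*)$, and write $T=\langle\mathrm{Tr}\,P_\Theta\rangle/\theta$. By (7) and (8),
$$
\alpha T+\varepsilon\sum_i(\log\lambda_i)_--\alpha\sum_i(\log\lambda_i)_+\le p(\alpha+\log2).
$$
We have $(\log\lambda)_+\le\lambda/e$ and $\sum_i\lambda_i\le T$. Therefore
$$
\alpha(1-e^{-1})\,T+\varepsilon\sum_i(\log\lambda_i)_-\le p(\alpha+\log2).
$$
Since $1<\alpha\le2$, this implies $T\le2.7p$ and $\sum_i\log\lambda_i\ge-2.7p/\varepsilon$. In particular, $\Theta\in\mathcal U(\theta,\varepsilon)$.

**Step 3: the minimum is attained in $\mathcal C$.** By Step 2, a minimizing sequence for $V$ has a subsequence converging to some $\Theta^\circ$ in the closure of $\mathcal C$. Extend $F_\infty$ to this closure by the same formula. By Fatou's lemma it is upper semicontinuous. Hence $F_\infty(\Theta^\circ)>-\infty$ and $V(\Theta^\circ)\le\inf_{\mathcal C}V$.

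Suppose that $\Theta^\circ\notin\mathcal C$. Then $P_{\Theta^\circ}(\omega_0)v=0$ for some $\omega_0$ and some unit vector $v$. The smooth nonnegative function $v^\top P_{\Theta^\circ}v$ is thus at most $c(\omega-\omega_0)^2$ for some $c>0$.

Let $\Theta^t=\Theta^\circ+t(I,O,\dots,O)$, which belongs to $\mathcal C$ for $t>0$. By concavity, for small $t$,
$$
F_\infty(\Theta^t)-F_\infty(\Theta^\circ)
\ge\frac t2\big\langle\mathrm{Tr}\,(P_{\Theta^\circ}+tI)^{-1}\big\rangle
\ge\frac t2\Big\langle\frac1{v^\top P_{\Theta^\circ}v+t}\Big\rangle\ge c'\sqrt t
$$
with $c'>0$. The other terms of $V$ change by $O(t)$. Hence $V(\Theta^t)<V(\Theta^\circ)$ for small $t$, which is a contradiction. So $\Theta^\circ\in\mathcal C$, and Step 2 places it in the window.

**Step 4: comparison of second differences.** For small $t$ and any symmetric $\Delta$, we have $V(\Theta^\circ\pm t\Delta)\ge V(\Theta^\circ)$. Adding these two inequalities cancels the linear term:
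$$
2F_r(\Theta^\circ)-\sum_\pm F_r(\Theta^\circ\pm t\Delta)
\le\alpha\Big\{2F_\infty(\Theta^\circ)-\sum_\pm F_\infty(\Theta^\circ\pm t\Delta)\Big\}.
$$
Divide by $t^2$ and let $t\to0$. ∎

## D Proof of Proposition 3

By a linear change of variables, assume $\Theta=I$.

### D.1 Upper bounds

Let $(X,Y)\sim\pi_I$, $Z=X-Y$, $Q=|Z|^2/2$ and $m_j=\mathbb EQ^j$. Apply Lemma 1(i) with $\pm t\Delta$. By Lemma 1(ii), the moment generating function involved is finite near zero, so
$$
G_r(I)[\Delta]\le\mathrm{Var}\big(\tfrac12Z^\top\Delta Z\big).
$$
For $\Delta=I$, Lemma 1(iii) gives
$$
G_r(I)[I]\le(s+1)m_1-m_1^2+s\le\frac{(s+1)^2}4+s=\frac{p^2}{16}+\frac{3p}4+\frac14 .
$$
If $p=1$, then $m_1\le1/2$, so $(s+1)m_1-m_1^2+s\le1$.

Summing over an orthonormal basis and using $\|\mathbb EZZ^\top\|_F^2\ge(2m_1)^2/p$, we obtain
$$
\sum_jG_r(I)[\Delta^{(j)}]\le\frac14\big(\mathbb E|Z|^4-\|\mathbb EZZ^\top\|_F^2\big)
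\le(s+1)m_1+s-\frac{m_1^2}{2s}.
$$
The last expression increases on $0\le m_1\le s$. At $m_1=s$ it equals $p(p+3)/4$, which proves (ii).

### D.2 Lower bound

Let $S\subset\mathbb R^p$ be finite and nonempty. Put $q(x,y)=|x-y|^2/2$, and for $x\in S$ define
$$
n_j(x)=\sum_{y\in S}q(x,y)^je^{-q(x,y)},\qquad j=0,1,2,
$$
with $0^0=1$. Let $r(x)\propto n_0(x)$. The distribution proportional to $e^{-q(x,y)}$ on $S\times S$ has both marginals equal to $r$ and has the form (5). It is therefore $\pi_I$.

Its transition operator $\mathsf K$ is positive semidefinite on $L^2(r)$, because the Gaussian kernel is positive semidefinite. Let $\mu(x)=\mathbb E[Q\mid X=x]=n_1(x)/n_0(x)$.

Differentiating (5) along $A=\beta I$ shows that the score at $\beta=1$ has the form
$$-(Q-m_1)+b(X)+b(Y).$$
Since the marginal is fixed, the score has conditional mean zero given $X$, and also given $Y$. Hence $(\mathrm{Id}+\mathsf K)b=\mu-m_1$, and the score is orthogonal to $b(X)+b(Y)$. Its variance is
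$$
\begin{aligned}
G_r(I)[I]&=\mathrm{Var}\,Q-2\big(\mu-m_1,\ (\mathrm{Id}+\mathsf K)^{-1}(\mu-m_1)\big)_{L^2(r)}\\
&\ge\mathrm{Var}\,Q-2\,\mathrm{Var}\,\mu(X).
\end{aligned}\tag{9}
$$
Since $n_0\ge1$,
$$
m_j=\frac{\sum_xn_j(x)}{\sum_xn_0(x)},\qquad
\mathrm{Var}\,\mu(X)\le\mathbb E\Big(\mu(X)-\frac s2\Big)^2
\le\frac{\sum_x\{n_1(x)-\frac s2n_0(x)\}^2}{\sum_xn_0(x)}.\tag{10}
$$

Now take a Poisson process on $\mathbb R^p$ with intensity $(2\pi)^{-s}$, and let $S$ be its restriction to $[0,T]^p$. Seen from a typical point, the other points again form a Poisson process with that intensity [11].

By the ergodic theorem and Campbell's formula, the averages over $x\in S$ of $n_0$, $n_1$ and $n_2$ converge in probability, as $T\to\infty$, to
$$2,\qquad s,\qquad s(s+1).$$
The boundary of the cube has no effect in the limit. Indeed, the summands have Gaussian tails, and the proportion of points within any fixed distance of the boundary tends to zero.

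At a typical point, $n_1-\frac s2n_0$ has mean zero. The average of its square therefore converges to its variance,
$$
(2\pi)^{-s}\int\Big(\frac{|z|^2}2-\frac s2\Big)^2e^{-|z|^2}\,dz=2^{-s}\,\frac s4 .
$$
By (9) and (10), the supremum of $G_r(I)[I]$ over finitely supported marginals is at least
$$
\frac{s(s+1)}2-\frac{s^2}4-2^{-s}\frac s4=\frac{p^2}{16}+\frac p4-\frac p8\,2^{-p/2}.\qquad∎
$$

## E Proof of Proposition 4

Identify $\{-1,1\}^p$ with $\mathbb F_2^p$, and write $|v|$ for the Hamming weight. Let $r$ be uniform on a linear code $C\subset\mathbb F_2^p$, and put $z=e^{-2\theta}$.

**Step 1: the transfer matrix.** The increments $V_t=X_t+X_{t-1}$, computed in $\mathbb F_2^p$, belong to $C$. At $\Theta=(\theta I,\theta I)$, the quadratic term of (2) is the expectation of $2\theta(|V_t|+|V_t+V_{t-1}|)$. Consider the symmetric matrix
$$
T(u,v)=z^{|u|/2+|u+v|+|v|/2},\qquad u,v\in C,
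$$
with Perron eigenvalue $\lambda(\theta)$ and positive eigenvector $\psi$. The kernel
$$\frac{T(V_{t-1},V_t)\,\psi(V_t)}{\lambda\,\psi(V_{t-1})}$$
has the form (1). It is invariant under translation by $C$, so its stationary marginal is $r$. Hence
$$
F_r(\theta I,\theta I)=\log\#C-\log\lambda(\theta),\qquad
G_r(\Theta)[\Theta]=\theta^2\frac{d^2}{d\theta^2}\log\lambda(\theta).
$$

Let $\rho(\theta)$ be the Perron eigenvalue of the submatrix indexed by $C\setminus\{0\}$. Since $T(0,0)=1$, the block decomposition of $T$ gives
$$
\max(1,\rho)\le\lambda\le\max(1,\rho)+\eta(\theta),\qquad
\eta(\theta)^2=\sum_{v\in C\setminus\{0\}}z^{3|v|}.\tag{11}
$$

**Step 2: choice of the code.** Let $\theta_0=\frac12\log2$, which corresponds to $z=1/2$. For $p=1$ and $C=\mathbb F_2$, the matrix $T$ at $\theta_0$ has Perron eigenvalue $\gamma=(3+\sqrt3)/4$. For large $p$, choose the integer $k\ge0$ such that
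$$2\le2^{-k}\gamma^p<4.$$

A fixed nonzero vector lies in the kernel of a uniformly random $k\times p$ binary matrix with probability $2^{-k}$. Thus some such kernel $C$ satisfies $\eta(\theta_0)^2\le2^{-k}(9/8)^p$. Since $\eta$ decreases in $\theta$,
$$
\eta(\theta)\le\eta_0:=2\,(8\gamma/9)^{-p/2}\qquad\text{for all }\theta\ge\theta_0 .
$$
Here $8\gamma/9>1.05$, so $\eta_0$ is exponentially small.

We next show that $\lambda(\theta_0)\ge2$, by the argument behind the first Griffiths inequality [8]. The trace of $T^N$ is the sum, over the subgroup $C^N$ of $(\mathbb F_2^p)^N$, of the function
$$\prod_{t\in\mathbb Z/N\mathbb Z}z^{|v_t|+|v_t+v_{t+1}|}.$$
This function has nonnegative Fourier coefficients, because
$$z^a=\tfrac{1+z}2+\tfrac{1-z}2(-1)^a\qquad\text{for }a\in\{0,1\}.$$
Its average over a subgroup is therefore at least its average over the whole group. The index of $C^N$ is at most $2^{kN}$, and the sum over the whole group factorizes over the $p$ coordinates. Taking $N$-th roots and letting $N\to\infty$ gives $\lambda(\theta_0)\ge2^{-k}\gamma^p\ge2$.

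**Step 3: a large second derivative.** For large $p$, (11) now gives $\rho(\theta_0)>1$. Since $\rho$ is continuous and tends to zero as $\theta\to\infty$, there is $\theta_1>\theta_0$ with $\rho(\theta_1)=1$.

Put $h=2\eta_0$. Every entry of the submatrix is a power of $z$ with exponent at least $1$, so $\rho(\theta_1-h)\ge e^{2h}$. By (11),
$$
\log\lambda(\theta_1-h)\ge2h,\qquad\log\lambda(\theta_1+h)\ge0,\qquad\log\lambda(\theta_1)\le\eta_0 .
$$
The second difference of $\log\lambda$ at $\theta_1$ with step $h$ is therefore at least $2h-2\eta_0=h$. Consequently, its second derivative is at least $1/h$ at some $\theta\in[\theta_1-h,\theta_1+h]$.

For large $p$, this point satisfies $\theta\ge\theta_0-h\ge1/3$. At this point,
$$
G_r(\Theta)[\Theta]\ge\frac1{9h}=\frac1{36}\Big(\frac{8\gamma}9\Big)^{p/2}.
$$
Since $(8\gamma/9)^{1/2}>1.025$, the right side exceeds $1.02^p$ for all sufficiently large $p$. ∎
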